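# Additive Inapproximability of Matrix Interdiction without the PCP Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Matrix interdiction asks for $k$ columns of an $m\times n$ matrix whose deletion leaves the smallest sum of row maxima. Kasiviswanathan and Pan used the PCP theorem to show that, for some constant $\gamma>0$, achieving additive error $n^\gamma$ is NP-hard. We give a one-paragraph proof from the ordinary NP-hardness of the clique problem. It applies to every fixed $\gamma>0$ and uses 0/1 matrices with repeated rows. A second short proof covers the narrower class of instances in the original argument, the incidence matrices of simple graphs. For this class we obtain every fixed $0<\gamma<2$, and the bound 2 is best possible.

## 1 Introduction

This note concerns the *matrix interdiction* problem of Kasiviswanathan and Pan [5]. An interdictor deletes $k$ of the $n$ columns of a real matrix and then pays, in each row, the largest surviving entry. In the motivating application the columns are border crossings, the rows are a smuggler's source-destination pairs, and the payment is the probability of evasion. The main theorem of [5], Theorem 7 there, says that for some fixed $\gamma>0$ it is NP-hard to come within an additive $n^\gamma$ of the least payment. We show that this theorem needs no prior hardness of approximation result.

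The proof in [5] starts from the polynomial-factor inapproximability of clique, which it takes from the work on the PCP theorem [1]. It passes to the incidence matrix of the graph and then estimates how many edges $k$ vertices can span when all cliques are small. (In the report version, this estimate, Lemma 3, assumes the extremal configuration without proof, and its inequality is printed in the direction opposite to the one required.) We keep the incidence matrix and dispense with both the PCP theorem and the extremal estimate. The only result we use without proof is Karp's theorem that the exact clique problem is NP-hard [4].

Our tools are classical. Magnifying a gap of one by scaling or copying an instance is the standard way to exclude additive approximations; see Garey and Johnson [3, Chapter 6]. Replacing vertices by cliques is equally standard, and Bui and Jones [2] obtained an additive $n^{2-\varepsilon}$ lower bound of the same form as ours for edge separators. Recently Rashkovits [6] replaced vertices by cliques and rounded solutions to the most occupied cliques, which proves constant-factor hardness of densest $k$-subgraph provided a certain cut gap problem is NP-hard. Through identity (1) below, his bounded-degree instances give a gap linear in $n$ for matrix interdiction, but that route again starts from a hard gap problem. What we contribute is the observation that the classical devices alone prove the theorem of [5], with a larger exponent and even on the same class of instances.

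Section 2 fixes the notation. Section 3 gives the complete proof of the theorem of [5]. Section 4, which is independent of Section 3, treats incidence matrices of simple graphs.

## 2 Matrix Interdiction

Write $[n]=\{1,\dots,n\}$. For an $m\times n$ matrix $M$ and a set $S\subsetneq[n]$ of deleted columns, put
$$\operatorname{cost}_M(S)=\sum_{i=1}^m\ \max_{j\notin S}M_{i,j}.$$

**Definition 1** (Matrix Interdiction Problem [5]). *Given a real $m\times n$ matrix $M$ and an integer $0\le k<n$, find a set $S$ of $k$ columns minimizing $\operatorname{cost}_M(S)$. The minimum is denoted by $\operatorname{opt}(M,k)$. An algorithm has additive error $n^\gamma$ if it always returns $k$ columns of cost at most $\operatorname{opt}(M,k)+n^\gamma$.*

**Definition 2** (Clique Problem). *Given a simple graph $G$ on $N$ vertices and an integer $r$, decide whether $G$ has $r$ pairwise adjacent vertices.*

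The clique problem is NP-hard [4]. We may assume that $2\le r<N$ and that $G$ has an edge, since the remaining instances are trivial.

Each of our reductions maps $(G,r)$ in polynomial time to an instance $(M,k)$ and an integer $T$. If $G$ has an $r$-clique then $\operatorname{opt}(M,k)=T$, and otherwise $\operatorname{opt}(M,k)>T+n^\gamma$. Given an algorithm with additive error $n^\gamma$, one then decides the clique problem by testing whether its output costs at most $T+n^\gamma$.

**Incidence Matrices.** As in [5], associate with a simple graph $H$ the matrix $M(H)$ that has a row for each edge and a column for each vertex. The row of an edge has a 1 at its two endpoints and 0 elsewhere. After $S$ is deleted, this row has maximum 0 if both endpoints lie in $S$, and maximum 1 otherwise. Let $\operatorname{miss}_H(S)$ be the number of nonadjacent pairs of distinct vertices in $S$. Then $S$ spans $\binom{|S|}{2}-\operatorname{miss}_H(S)$ edges, so
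$$\operatorname{cost}_{M(H)}(S)=|E(H)|-\binom{|S|}{2}+\operatorname{miss}_H(S).\tag{1}$$

## 3 Inapproximability Result

By (1), a set that is not a clique costs at least one unit more than a clique of the same size would. Repeating the rows magnifies this unit and leaves the number of columns unchanged.

**Theorem 3.** *For every fixed $\gamma>0$, approximating matrix interdiction with additive error $n^\gamma$ is NP-hard. This holds even for 0/1 matrices with exactly two 1's in each row, where rows may be repeated.*

*Proof.* Given $(G,r)$, let $W=N^{\lceil\gamma\rceil}+1$, and form $M$ by writing each row of $M(G)$ exactly $W$ times. This takes polynomial time, and $M$ has $n=N$ columns. Put $k=r$ and $T=W\bigl(|E(G)|-\binom r2\bigr)$. By (1), every set $S$ of $k$ columns satisfies
$$\operatorname{cost}_M(S)=T+W\cdot\operatorname{miss}_G(S).$$
If $G$ has an $r$-clique, then $\operatorname{opt}(M,k)=T$. Otherwise $\operatorname{miss}_G(S)\ge1$ for every such $S$, and so $\operatorname{opt}(M,k)\ge T+W>T+n^\gamma$. □

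Theorem 3 contains both hardness results of [5], namely Theorems 4 and 7 there.

## 4 Inapproximability Result for Incidence Matrices

The theorem of [5] places no restriction on the matrix, but the instances in its proof are special. They have the form $(M(H),k)$ with $H$ simple and $k$-partite, so no row is repeated. In this section we reach that class by copying vertices instead of rows.

**Reduction from Clique.** Given $(G,r)$ and a positive integer $s$, put $t=Ns$. Replace each vertex $v$ of $G$ by a block $B_v=\{v\}\times[t]$. Join two distinct vertices if they lie in the same block, or in blocks $B_u$ and $B_v$ with $uv\in E(G)$. The resulting simple graph $H$ has $n=Nt=N^2s$ vertices. Set $k=rt$, which is less than $n$.

**Lemma 1.** *If $G$ has an $r$-clique, then $H$ has a $k$-clique. Otherwise every set $S$ of $k$ vertices of $H$ has $\operatorname{miss}_H(S)\ge s^2$.*

*Proof.* The blocks of an $r$-clique together form a $k$-clique.

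Suppose that $G$ has no $r$-clique, and let $|S|=k$. Call a vertex $v$ of $G$ *heavy* if $|S\cap B_v|\ge s$. The blocks of the other vertices hold fewer than $Ns=t$ elements of $S$ in total. Hence the blocks of the heavy vertices hold more than $(r-1)t$ elements, and there are at least $r$ heavy vertices. Two of them, say $u$ and $v$, must be nonadjacent. There are at least $s^2$ pairs with one vertex in $S\cap B_u$ and the other in $S\cap B_v$, and none of them is an edge of $H$. □

**Theorem 4.** *For every fixed $0<\gamma<2$, approximating matrix interdiction with additive error $n^\gamma$ is NP-hard on incidence matrices of simple graphs.*

*Proof.* Fix an integer $c>2\gamma/(2-\gamma)$, so that $2c>(c+2)\gamma$. Apply the reduction with $s=N^c$. Then $n=N^{c+2}$, so $M(H)$ is built in polynomial time, and
$$s^2=N^{2c}>N^{(c+2)\gamma}=n^\gamma.$$
Put $T=|E(H)|-\binom k2$. By (1) and Lemma 1, $\operatorname{opt}(M(H),k)$ equals $T$ if $G$ has an $r$-clique, and is at least $T+s^2>T+n^\gamma$ otherwise. □

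**The Exponent.** A simple graph on $n$ vertices has at most $\binom n2$ edges, so all costs lie between $0$ and $\binom n2$. Deleting any $k$ columns therefore achieves additive error $n^2$. Unless P = NP, Theorem 4 does not extend to $\gamma=2$.

**Partite Instances.** Theorem 4 remains true when $H$ is required to be $k$-partite and is given with its partition. To see this, take $(G,r)$ from Karp's reduction from satisfiability [4]. For a formula with $r$ clauses, the vertices of $G$ are the occurrences of literals, and two occurrences are adjacent if they belong to different clauses and are not complementary. An $r$-clique is a consistent choice of one literal from each clause, so one exists exactly when the formula is satisfiable. The clauses partition $G$ into independent sets $V_1,\dots,V_r$. The sets $V_i\times\{p\}$, for $i\in[r]$ and $p\in[t]$, then partition $H$ into $rt=k$ independent sets.

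## 5 Conclusion

The additive inapproximability of matrix interdiction follows from the exact clique problem by copying. Copying rows gives every fixed exponent for 0/1 matrices. Copying vertices gives every fixed exponent below 2 for incidence matrices of simple graphs. Both results concern additive error only. They do not exclude a constant multiplicative approximation for nonnegative matrices.
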